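# On the Approximation Ratio of SJF-BCO for Ring-All-Reduce Learning Jobs: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Ring-all-reduce (RAR) training jobs that share a GPU cluster slow one another down, so their execution times depend on the schedule. Yu, Ji, Rajan and Liu proposed the scheduler SJF-BCO for this setting and stated that it is $n_g\varphi\frac{u}{l}$-approximate for makespan. Here $n_g$ is the largest job size, $\varphi$ measures how much an execution time can vary between schedules, and $u/l\ge 1$ measures estimation error. This paper does three things: i) it gives a short, self-contained proof that the unmodified algorithm is $4\varphi$-approximate, and $2\varphi$-approximate when the scheduling horizon is long; ii) it deduces the published ratio for all $n_g\ge4$, and for $n_g\in\{2,3\}$ with a long horizon; and iii) it shows that these restrictions cannot be dropped, because the unrestricted statement is false for each of $n_g=1,2,3$. The proof applies a list-scheduling argument of Garey and Graham to a single trial of the algorithm.

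## 1 Introduction

**Background and Motivation:** An RAR job holds several GPUs at once, and its speed depends on where they are and on which other jobs use the same links. Yu, Ji, Rajan and Liu [1] modeled these effects and designed SJF-BCO (Smallest Job First with Balanced Contention and Overhead). Their main result [1, Theorem 5] compares the makespan $T^{\mathrm{Alg}}$ that it returns with the optimum $T^*$:

$$T^{\mathrm{Alg}}\le n_g\,\varphi\,\frac{u}{l}\,T^*. \tag{1}$$

Their proof introduces an auxiliary integer program that limits the estimated load of each GPU. Three lemmas then link the makespan to the largest load, that load to the tightest limit found by bisection, and that limit to the optimum of the program.

**Technical Challenges:** Comparing loads is an obstacle in two ways. *First*, converting a load into a makespan costs the factor $n_g$. *Second*, the proof of [1, Lemma 4] asserts that choosing the least loaded GPUs minimizes the largest load, which already fails for three jobs on two GPUs. A new proof must avoid this step. It must also handle a bisection that need not find the tightest limit.

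**Our Contributions:** We bound the makespan directly, using only one of the schedules that SJF-BCO tries.

- We prove that $T^{\mathrm{Alg}}\le4\varphi T^*$ on every instance, and that $T^{\mathrm{Alg}}\le2\varphi T^*$ when the horizon $T$ is at least $4\varphi T^*$. The proof uses no integer program, no optimal load limit and no lemma of [1].
- This gives (1) for all $n_g\ge4$, and for $n_g\in\{2,3\}$ when $T\ge4\varphi T^*$. The new bounds contain neither $n_g$ nor $u/l$.
- We do not prove (1) without restriction, because it is false. It fails for $n_g=1$ even with long horizons, and for $n_g=2,3$ with certain short ones. Adding one trial to the algorithm makes it true for all $n_g\ge2$ and all horizons.

Section 2 discusses earlier work and Section 3 gives background. Sections 4 and 5 state the model and the algorithm. The whole proof is in Section 6. Section 7 contains the counterexamples, and Section 8 concludes.

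## 2 Related Work

The model and algorithm studied here are those of [1], and we know of no other analysis of (1). Earlier, Wang et al. [2] studied contention between training jobs and used a size threshold to switch between two least-workload placement rules. Han et al. [3] studied makespan for placement-sensitive jobs with inaccurate time estimates, using randomized rounding.

The work closest to our proof is classical. Graham [4] analyzed list scheduling of single-processor jobs, and Garey and Graham [5] extended the analysis to resource constraints. For parallel jobs with fixed execution times, their approach gives the ratio 2; see Turek, Wolf and Yu [6], Ludwig and Tiwari [7], and Johannes [8]. Other algorithms for fixed execution times appear in [9] and its references.

The pairing of two instants in our Lemma 1 is the Garey–Graham argument, which we reproduce in full and do not claim as new. What we add is that the argument tolerates contention, and that the search in SJF-BCO reaches a schedule to which it applies.

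## 3 RAR Jobs and List Scheduling: A Primer

**1) RAR Jobs:** In each training iteration, the workers of a job compute gradients and sum them by passing pieces around a ring. All workers therefore run together. A ring that spans several servers competes with other rings for bandwidth.

**2) List Scheduling:** A list scheduler starts a waiting job whenever one fits on the idle processors. If the list is sorted by non-decreasing size, it is enough to test the first waiting job: when that job does not fit, no later one does.

## 4 System Model and Problem Formulation

### 4.1 System Model

**1) Scheduling Model:** A cluster has $N$ identical GPUs, grouped into servers. All jobs are present at time 0. Job $j$ needs $G_j\le N$ GPUs, which may be any GPUs of the cluster, and $n_g=\max_jG_j$. Under a schedule $\mathbf y$, job $j$ holds its GPUs exclusively throughout the interval $[a_j(\mathbf y),\,a_j(\mathbf y)+\rho_j(\mathbf y))$.

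**2) Execution Time Modeling:** Job $j$ must perform $F_j$ iterations, and it completes $\lfloor1/\tau_j[t]\rfloor$ of them in slot $t$. The per-iteration time $\tau_j[t]$ depends on the placement of the jobs running in that slot [1, Eq. (8)]. Our proof does not need the formula. As in [1], put

$$\varphi=\max_j\ \max_{\mathbf y,\mathbf y'}\ \frac{\rho_j(\mathbf y)}{\rho_j(\mathbf y')},$$

which we assume finite. The algorithm builds a schedule before comparing its makespan with the horizon, so $\mathbf y$ and $\mathbf y'$ range over all schedules, whether or not they meet the horizon.

**3) Estimates:** The algorithm is given estimates $\hat\rho_j$, which may depend on the decisions made so far. For the schedule $\mathbf y$ being built, they satisfy $l\rho_j(\mathbf y)\le\hat\rho_j\le u\rho_j(\mathbf y)$, where $0<l\le1\le u$. The *charge* of job $j$ is $c_j=\hat\rho_j/u$, so

$$c_j\le\rho_j(\mathbf y). \tag{2}$$

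### 4.2 Problem Statement

The goal is to minimize the makespan $\max_j\,(a_j(\mathbf y)+\rho_j(\mathbf y))$, given an integer horizon $T$. We write $\mathbf y^*$ for an optimal schedule and $T^*$ for its makespan.

## 5 Solution Approach

**1) Basic Idea:** SJF-BCO runs many trials, each with a load limit $\theta$ and a size threshold $\kappa$, and keeps the best result. When $\kappa=n_g$ and $\theta$ is large, the trial is plain list scheduling. Since the best result is kept, this one trial bounds the output.

**2) Algorithm Description:** We restate Algorithms 1–3 of [1]. The numbers $\lambda_j\ge1$ are tuning parameters, and ties are broken by any fixed rule.

**Trial $(\theta,\kappa)$.** Start at time 0 with load $U_g=0$ on every GPU $g$. Take the jobs in non-decreasing order of $G_j$, and treat job $j$ as follows.

1. If $G_j\le\kappa$, all GPUs are candidates. Otherwise, sort the servers by non-decreasing average load. The candidates are then the GPUs in the shortest initial segment of servers that contains at least $\lambda_jG_j$ GPUs.
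2. Call a candidate $g$ *eligible* if it is idle and $U_g+c_j\le\theta$.
3. If at least $G_j$ GPUs are eligible, start $j$ on the $G_j$ least loaded of them, add $c_j$ to their loads, and move to the next job.
4. Otherwise, wait until a running job ends and try again. If no job is running, the trial fails and is discarded.

**SJF-BCO.** Set $T^{\mathrm{Alg}}=T$, $\mathit{left}=1$ and $\mathit{right}=T$, with no schedule recorded. While $\mathit{left}\le\mathit{right}$, perform the following round.

1. Put $\theta=\lfloor(\mathit{left}+\mathit{right})/2\rfloor$ and run the trials $(\theta,1),\dots,(\theta,n_g)$.
2. If the best completed trial has makespan below $T^{\mathrm{Alg}}$, record its schedule, set $T^{\mathrm{Alg}}$ to its makespan, and set $\mathit{right}=\theta-1$. Otherwise set $\mathit{left}=\theta+1$.

The output is $T^{\mathrm{Alg}}$ and the last recorded schedule. As in [1], the output $(T,\emptyset)$ means that no schedule was found within the horizon.

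## 6 Performance Analysis

Let $D=\varphi T^*$, and let $\mathbf y^\infty$ be the schedule built by the trial $(\infty,n_g)$, which has no load limit. This trial cannot fail, since $G_j\le N$. Write $a_j$ and $\rho_j$ for its starting times and execution times. There are two steps:

1. Lemma 1 shows that $\mathbf y^\infty$ ends by time $2D$.
2. Lemma 2 shows that every limit $\theta\ge2D$ also produces $\mathbf y^\infty$.

Theorem 3 then follows from the first round of the bisection.

**Lemma 1 (Makespan Without a Limit).** *The makespan of $\mathbf y^\infty$ is at most $2D$.*

*Proof.* The optimal schedule satisfies $\rho_j(\mathbf y^*)\le T^*$ and $\sum_jG_j\rho_j(\mathbf y^*)\le NT^*$. Since $\rho_j\le\varphi\rho_j(\mathbf y^*)$, we get

$$\rho_j\le D\quad\text{for all } j,\qquad \sum_jG_j\rho_j\le ND. \tag{3}$$

Let $b(t)$ be the number of busy GPUs at time $t$. If $a_j>t$, the first job still waiting at time $t$ does not fit, and it is no larger than $j$. Hence

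$$a_j>t\ \Longrightarrow\ b(t)+G_j>N. \tag{4}$$

In particular, some job is running at every time before the makespan.

Suppose the makespan exceeds $2D$. For each $t\in[0,D)$, take a job $j$ running at time $t+D$. It started after $t$, because $\rho_j\le D$. By (4), $b(t)+b(t+D)\ge b(t)+G_j>N$. Therefore

$$\sum_jG_j\rho_j\ \ge\ \int_0^D\big(b(t)+b(t+D)\big)\,dt\ >\ ND,$$

contradicting (3). ∎

**Lemma 2 (Large Limits Have No Effect).** *If $\theta\ge2D$, the trial $(\theta,n_g)$ builds $\mathbf y^\infty$.*

*Proof.* Suppose the trials $(\theta,n_g)$ and $(\infty,n_g)$ have agreed so far and now examine job $j$. If fewer than $G_j$ GPUs are idle, both wait. Otherwise the time is $a_j$. The jobs charged to an idle GPU $g$ ran on it one after another before time $a_j$, so (2) gives $U_g\le a_j$. By (2) and Lemma 1,

$$U_g+c_j\le a_j+\rho_j\le2D\le\theta.$$

Every idle GPU is therefore eligible, and the two trials make the same choice. ∎

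**Theorem 3 (Approximation Ratio).** *SJF-BCO has the following properties:*

- *i) $T^{\mathrm{Alg}}\le4\varphi T^*$ for every horizon $T$;*
- *ii) $T^{\mathrm{Alg}}\le2\varphi T^*$ if $T\ge4\varphi T^*$;*
- *iii) it returns a schedule whenever $T>2\varphi T^*$.*

*In particular, it is $n_g\varphi\frac ul$-approximate for all $n_g\ge4$, and for $n_g\in\{2,3\}$ when $T\ge4\varphi T^*$.*

*Proof.* The value $T^{\mathrm{Alg}}$ starts at $T$ and never increases. If $T<4D$, this already gives i). If $T\ge4D$, the first round has $\theta\ge T/2\ge2D$. By Lemmas 1 and 2, it contains a trial of makespan at most $2D$, which gives i) and ii).

For iii), note that while nothing is recorded, $\mathit{right}$ stays at $T$ and $\mathit{left}$ increases. So either a schedule is recorded earlier, or a round with $\theta=T>2D$ takes place and records one, by the same two lemmas.

The last assertion follows from $u/l\ge1$. ∎

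**Remark 1.** Suppose we add the single trial $(T,n_g)$ and keep its schedule if it is better. Then the ratio is $2\varphi$ for every horizon: the lemmas apply when $T\ge2D$, and otherwise $T^{\mathrm{Alg}}\le T<2D$. This variant satisfies (1) for all $n_g\ge2$.

**Remark 2.** A ratio independent of $n_g$ does not conflict with the coloring reduction in [1, Theorem 1]. That reduction ties each job to a prescribed set of GPUs, whereas the scheduling model and SJF-BCO allow any GPUs to be used.

## 7 Numerical Counterexamples

This section shows that the restrictions at the end of Theorem 3 cannot be dropped. It is not used in the proof.

**1) Settings:** In [1, Eq. (8)], let the forward and backward passes take $3/4$ of a slot in total. Choose the gradient sizes and the overhead constant so small that the other terms never sum to more than $1/4$. Each job then completes exactly one iteration per slot, so $\rho_j=F_j$ in every schedule and $\varphi=1$. With exact estimates, $u=l=1$, and (1) reads $T^{\mathrm{Alg}}\le n_gT^*$.

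We take $\lambda_j=1$, the default in [1]. Ties between jobs follow the listed order, and ties between GPUs follow their indices. A job is written as $(G_j,F_j)$.

**2) The Case $n_g=1$:** Take two GPUs, the jobs $(1,1),(1,1),(1,2)$, and any $T\ge4$. Then $T^*=2$. Every completed trial puts the first two jobs on different GPUs, so $T^{\mathrm{Alg}}=3>T^*$.

The largest load is also 3, against an optimum of 2, so this instance refutes [1, Lemma 4] as well. No polynomial-time algorithm can repair this case unless P = NP. Here (1) demands an optimal schedule on identical machines, and finding one is strongly NP-hard [10].

**3) The Case $n_g=2$:** Take a server with 20 GPUs, numbered first, and a server with 3 GPUs. The jobs are seventeen copies of $(1,4)$, six copies of $(2,1)$, and one $(2,4)$. The jobs of length 4 occupy 19 GPUs, and the short jobs fit in three slots on the other four. Hence $T^*=4$.

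Let $T=10$, so that the first limit is 5. Every trial with $\theta<4$ fails. For $\theta\in\{4,5\}$, the single-GPU jobs start at time 0 on the large server, whose average load becomes $3.4$.

- For $\kappa=2$, the short jobs give each of the six remaining GPUs load 2. The last job would need $\theta\ge6$, so the trial fails.
- For $\kappa=1$, the small server has average load at most $10/3<3.4$ before each short job, so it receives all six. They start at times $0,\dots,5$ and leave loads $(4,4,4)$. The last job then starts on the large server at time 5 and ends at time 9.

The first round records 9, and all later rounds have $\theta\le4$. Thus $T^{\mathrm{Alg}}=9>2T^*$.

**4) The Case $n_g=3$:** Take servers $s_1,s_2,s_3,s_4$ with $1,2,3,32$ GPUs. The single-GPU jobs are six of length 8, one of length 9, and twenty-five of length 12. They are followed by four wide jobs, $(3,4),(3,12),(3,4),(3,12)$.

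Here $T^*=12$. To attain it, start all single-GPU jobs and both long wide jobs at time 0, and start both short wide jobs at time 8.

Let $T=38$, so that the first limit is 19. Every trial with $\theta<12$ fails, so let $12\le\theta\le19$. Number the GPUs so that the single-GPU jobs leave loads $(8)$, $(8,0)$ and $(9,0,0)$ on $s_1$, $s_2$ and $s_3$. Then $s_4$ has three unused GPUs and average load $332/32=10.375$.

For $\kappa=3$, the first two wide jobs take the six unused GPUs, and the third follows the first at time 4. Every load is now at least 8. The last job would need $\theta\ge20$, so the trial fails.

For $\kappa\le2$, the trial fails at the first or second wide job if $\theta<16$. Otherwise it proceeds as follows.

| Wide job | Average loads of $s_1,s_2,s_3,s_4$ | Servers selected | Interval | New loads |
|---|---|---|---|---|
| $(3,4)$ | $8,\ 4,\ 3,\ 10.375$ | $s_3$ | $[9,13)$ | $s_3$: $(13,4,4)$ |
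| $(3,12)$ | $8,\ 4,\ 7,\ 10.375$ | $s_2,s_3$ | $[13,25)$ | $s_2$: $(8,12)$; $s_3$: $(13,16,16)$ |
| $(3,4)$ | $8,\ 10,\ 15,\ 10.375$ | $s_1,s_2$ | $[25,29)$ | $s_1$: $(12)$; $s_2$: $(12,16)$ |
| $(3,12)$ | $12,\ 14,\ 15,\ 10.375$ | $s_4$ | $[25,37)$ | 12 on the three unused GPUs |

The first round records 37, and all later rounds have $\theta\le18$. Thus $T^{\mathrm{Alg}}=37>3T^*$.

The last two examples use the fact that a trial waits for each job before taking the next, as in the pseudocode of [1]. The first example does not depend on this.

## 8 Conclusion

The guarantee of SJF-BCO comes from the list schedule among its trials. Pairing two instants bounds the makespan of that schedule by $2\varphi T^*$, and a load limit of at least that size leaves it unchanged. This yields the ratio $4\varphi$ for every horizon and $2\varphi$ for long horizons. The ratio $n_g\varphi\frac ul$ of [1] follows for $n_g\ge4$, and for $n_g\in\{2,3\}$ with a long horizon. Without a further assumption, it is false for each $n_g\le3$.

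## References

[1] M. Yu, B. Ji, H. Rajan, and J. Liu. On scheduling ring-all-reduce learning jobs in multi-tenant GPU clusters with communication contention. In *Proc. ACM MobiHoc*, 2022. arXiv:2207.07817.

[2] Q. Wang, S. Shi, C. Wang, and X. Chu. Communication contention aware scheduling of multiple deep learning training jobs. arXiv:2002.10105, 2020.

[3] Z. Han, H. Tan, S. H.-C. Jiang, X. Fu, W. Cao, and F. C. M. Lau. Scheduling placement-sensitive BSP jobs with inaccurate execution time estimation. In *Proc. IEEE INFOCOM*, 2020.

[4] R. L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal* 45 (1966), 1563–1581.

[5] M. R. Garey and R. L. Graham. Bounds for multiprocessor scheduling with resource constraints. *SIAM Journal on Computing* 4 (1975), 187–200.

[6] J. Turek, J. L. Wolf, and P. S. Yu. Approximate algorithms for scheduling parallelizable tasks. In *Proc. ACM SPAA*, 1992.

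[7] W. Ludwig and P. Tiwari. Scheduling malleable and nonmalleable parallel tasks. In *Proc. ACM-SIAM SODA*, 1994.

[8] B. Johannes. Scheduling parallel jobs to minimize the makespan. *Journal of Scheduling* 9 (2006), 433–452.

[9] B. Edler, K. Jansen, F. Ohnesorge, and L. Pirotton. Improved approximation algorithms for parallel task scheduling and multiple cluster scheduling. arXiv:2607.00878, 2026.

[10] M. R. Garey and D. S. Johnson. "Strong" NP-completeness results: Motivation, examples, and implications. *Journal of the ACM* 25 (1978), 499–508.
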